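# The Price of Exact Posterior Sampling in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling from the exact posterior in logistic contextual bandits. This is the algorithm that Langevin Monte Carlo Thompson sampling (LMC-TS) is built to approximate. For linear rewards, a suitable prior and temperature give it regret $\widetilde O(d^{3/2}\sqrt T)$. We prove that no such choice exists for logistic rewards. Optimized over all priors and all temperatures, its worst-case regret is $\min\{T,e^{\Theta(\sqrt d)}\sqrt T\}$, up to factors polynomial in $d$ and $\log T$. The lower bound needs only two arms per round, fixed in advance, with arms and parameter in the unit ball. In the same problem the Laplace approximation has regret $\widetilde O(d^{3/2}\sqrt T)$, so removing its approximation error costs a superpolynomial factor. We also give a repair that uses only noisy gradient steps: extrapolating two posterior samples restores regret $\widetilde O(d^{3/2}\sqrt T)$.

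## 1 Introduction

In a contextual bandit, a learner repeatedly chooses among arms described by feature vectors and observes the reward of the chosen arm. Thompson sampling (Thompson, 1933) makes this choice by drawing a parameter from the posterior and acting as if it were correct. In linear bandits it can fail when the prior or the noise level is misspecified (Hamidi & Bayati, 2020). The known remedy is to raise the temperature of the posterior, which gives worst-case regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal & Goyal, 2013).

For nonlinear rewards the posterior is not Gaussian, and there are two ways to proceed. The first replaces it by a Gaussian, such as the Laplace approximation (Chapelle & Li, 2011). Gaussian sampling has polynomial regret in generalized linear bandits (Abeille & Lazaric, 2017; Kveton et al., 2020; Perneczky et al., 2026). The second samples the posterior itself by Markov chain Monte Carlo (Mazumdar et al., 2020). Xu et al. (2022) introduced LMC-TS for this purpose, arguing that Langevin sampling can be made arbitrarily accurate while the Laplace error is fixed. They analyzed linear bandits, where the two approaches target the same distribution, and left generalized linear bandits open.

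The case for the second approach rests on the belief that the exact posterior, suitably tuned, explores well. Existing results point that way. Inference error can cause linear regret (Phan et al., 2019), and tempering has been proposed as the general form of variance inflation (Jaiswal et al., 2026). We show that the belief fails for logistic contextual bandits.

**Our approach:** A posterior favors regions where the likelihood is flat, because they have more volume. The Laplace approximation ignores this effect. Summed over $d$ coordinates, the effect can move the posterior many standard deviations away from the true parameter, and the learner then stops trying a good arm. A narrow prior suppresses the effect but also suppresses exploration. We prove that no prior escapes both problems, by comparing instances whose rewards have the same law.

**Contributions.**

- For every prior and every temperature, we give an instance on which exact posterior sampling has regret at least $d^{-5}\min\{T,e^{c\sqrt d}\sqrt T/\log(3T)\}$. So the linear guarantee for LMC-TS does not extend to generalized linear bandits when the sampler is accurate.
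- We show that the exponent $\sqrt d$ is sharp. A Gaussian prior with variance of order $d^{-1/2}$ achieves regret $e^{C\sqrt d}\sqrt T\log(3T)$.
- We propose Extrapolated LMC-TS, which needs no Hessian and has regret $O(d^{3/2}\sqrt T\log(3T))$.

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive absolute constants that may change between lines. We put $\Lambda=\log(3T)$, $\mu(u)=1/(1+e^{-u})$ and $\psi(u)=\log\cosh(u/2)$. Note that $\psi'(u)=\mu(u)-1/2=u/4+O(|u|^3)$.

## 2 Preliminary

**Logistic Contextual Bandits.** There is an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. In round $t$ the learner sees a compact subset $\mathcal X_t$ of the unit ball, plays $x_t\in\mathcal X_t$, and receives $r_t\sim\mathrm{Ber}(\mu(x_t^\top\theta^*))$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}\mu(x^\top\theta^*)-\mu(x_t^\top\theta^*)\Big].$$
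All mean rewards lie in $[1/4,3/4]$, so the link does not saturate at $\theta^*$. An instance is *oblivious* if its arm sets are fixed before the first round.

**Exact and Laplace Thompson Sampling.** Up to a constant, the negative log-likelihood is
$$L_t(\theta)=\sum_{s<t}\big[\psi(x_s^\top\theta)-(r_s-\tfrac12)x_s^\top\theta\big].$$
Given a probability measure $\pi$ on $\mathbb R^d$ and an inverse temperature $\beta>0$, the posterior is $\pi_t\propto e^{-\beta L_t}\pi$. The algorithm $\mathrm{TS}(\pi,\beta)$ draws $\theta_t\sim\pi_t$ and plays a maximizer of $x^\top\theta_t$. A tie between two arms is broken by a fair coin. Ordinary Thompson sampling has $\beta=1$.

For $\pi=\mathcal N(0,\lambda^{-1}\mathbf I)$ we have $\pi_t\propto e^{-U_t}$, where
$$U_t(\theta)=\beta L_t(\theta)+\lambda\|\theta\|^2/2.$$
This is the target of LMC-TS in Section 3.2 of Xu et al. (2022), with the ridge parameter rescaled. Laplace Thompson sampling draws instead from $\mathcal N(\hat\theta_t,\nabla^2U_t(\hat\theta_t)^{-1})$, where $\hat\theta_t$ minimizes $U_t$.

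## 3 Extrapolated Langevin Monte Carlo Thompson Sampling

> **Algorithm 1: Extrapolated LMC-TS**
>
> Input: $\lambda$, $\beta$, and an extrapolation parameter $\omega\ge0$.
>
> For $t=1,\dots,T$:
> 1. Draw two independent samples $\theta_t,\theta_t'$ from $\pi_t\propto e^{-U_t}$.
> 2. Set $\tilde\theta_t=\theta_t+\omega(\theta_t-\theta_t')$.
> 3. Play $x_t\in\arg\max_{x\in\mathcal X_t}x^\top\tilde\theta_t$ and observe $r_t$.

Step 1 is implemented by two Langevin chains with step size $\delta$, each started from the prior:
$$\theta\leftarrow\theta-\delta\nabla U_t(\theta)+\sqrt{2\delta}\,\xi,\qquad \xi\sim\mathcal N(0,\mathbf I).$$
For the parameters used below, $\mathrm{poly}(d,T)$ steps give total variation error at most $T^{-2}$ (Lemma D.4). By coupling, this changes the regret by at most $2$. We therefore analyze exact samples.

The choice $\omega=0$ gives $\mathrm{TS}(\pi,\beta)$. For a Gaussian target, increasing $\omega$ is the same as raising the temperature. For a skewed target the two operations differ, since heating moves the mean and extrapolation does not.

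The following heuristic explains the scales in our theorems. Suppose the prior has variance $s^2\le1$ in each coordinate.

- In an unexplored direction, $\theta^*$ can be $1/s$ standard deviations from the posterior mean.
- Once the data are about as informative as the prior, the third derivative of $\psi$ can shift each coordinate of the mean by order $s^2$. In the diagonal direction this is $s\sqrt d$ standard deviations.

The larger of these two distances is at least $d^{1/4}$. This suggests that optimistic samples have probability $e^{-\Theta(\sqrt d)}$ at best, and that $\omega=d^{1/4}$ restores them.

## 4 Theoretical Analysis for Logistic Contextual Bandits

Our main result places no condition on the prior. Both $\pi$ and $\beta$ may depend on $d$ and $T$.

**Theorem 4.1.** There are absolute constants $c_0,d_0>0$ such that the following holds for all $d\ge d_0$ and $T\ge1$. For every probability measure $\pi$ on $\mathbb R^d$ and every $\beta>0$, there is an oblivious instance with two arms per round on which $\mathrm{TS}(\pi,\beta)$ has
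$$R(T)\ge d^{-5}\min\Big\{T,\ \frac{e^{c_0\sqrt d}\sqrt T}{\log(3T)}\Big\}.$$

Taking $T=\lfloor e^{c_0\sqrt d}\rfloor$ rules out every bound of the form $\mathrm{poly}(d)\,T^{1-\epsilon}$ with fixed $\epsilon>0$. At longer horizons the exponential factor multiplies $\sqrt T$, so it is more than a start-up cost. The next theorem gives both the matching upper bound and the repair.

**Theorem 4.2.** Let $\lambda=5\sqrt d$ and $\beta=\lambda/(d\Lambda)$. For arbitrary, possibly adaptive, arm sets, Algorithm 1 satisfies
$$R(T)\le C(1+\omega)\exp\Big(\frac{C\sqrt d}{(1+\omega)^2}\Big)\,d^{5/4}\sqrt T\,\Lambda .$$
In particular, exact posterior sampling ($\omega=0$) has regret at most $e^{C\sqrt d}\sqrt T\Lambda$, and $\omega=d^{1/4}$ gives regret at most $Cd^{3/2}\sqrt T\Lambda$.

For comparison, we record the guarantee for the Laplace approximation. Bounds of this order for Gaussian sampling are due to Abeille & Lazaric (2017). We include a short proof for the present setting.

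**Proposition 4.3.** With $\lambda=1$ and $\beta=1/(d\Lambda)$, Laplace Thompson sampling has $R(T)\le Cd^{3/2}\sqrt T\Lambda$.

Thus the Gaussian approximation of one simple posterior has better worst-case regret than every exact posterior, by a superpolynomial factor. The lower bound also applies to accurate samplers, including LMC-TS with a sufficiently accurate inner loop.

**Corollary 4.4.** Suppose that, on every instance and in every round, the law of an algorithm's sample given the observed history has expected total variation distance at most $\varepsilon$ from $\pi_t$. For all large $d$, its worst-case regret is at least $d^{-11}\min\{T,e^{c_0\sqrt d},1/\varepsilon\}$.

*Proof.* Let $T'=\lfloor\min\{T,e^{c_0\sqrt d},1/(2\varepsilon d^5)\}\rfloor$. The algorithm can be coupled to agree with $\mathrm{TS}(\pi,\beta)$ for $T'$ rounds, except with probability $\varepsilon T'$. If $T'\ge1$, Theorem 4.1 gives regret at least $d^{-5}T'-\varepsilon T'^2\ge d^{-5}T'/2$. If $T'=0$, the claimed bound is at most $2d^{-6}$ and follows from Lemma D.1. ∎

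**Remark 4.5.** The closest lower bounds concern particular posteriors. Hamidi & Bayati (2020) obtain linear regret for exponentially many rounds for uninflated linear Thompson sampling. We borrow their device of trapping a biased learner with an uninformative zero arm, but inflation cures their examples. T. Zhang (2022) gives a lower bound for a finite model class with a uniform prior, and adds an optimistic term to the likelihood. R. Zhang & Combes (2021, 2024) show that Beta posteriors can be exponentially worse than a suitable Gaussian sampler in combinatorial semi-bandits. Theorem 4.1 holds for all priors and temperatures at once, and its exponent is sharp.

**Remark 4.6.** Jaiswal et al. (2026) give a bound of order $d^{3/2}\sqrt T\log T$ for tempered posteriors. They assume a fixed arm set, a link whose derivative is bounded below, and finite-sample Bernstein–von Mises conditions. Our instances have changing arm sets, so there is no formal conflict. Theorem 4.1 shows that no such guarantee holds in the contextual logistic model. The underlying bias is familiar in statistics: it is related to the incidental parameter problem (Neyman & Scott, 1948) and to the skew correction of the Laplace approximation (Katsevich, 2023).

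## 5 Conclusions

The best worst-case regret of exact posterior sampling in logistic contextual bandits has dimension factor $e^{\Theta(\sqrt d)}$. Langevin sampling still gives polynomial regret if the posterior is widened by extrapolation.

The lower bound concerns frequentist regret, with a prior and temperature that are chosen before the arm sets and held fixed over time. It does not address Bayesian regret, fixed or i.i.d. arm sets, temperature schedules, or chains kept far from equilibrium. Our constants are not optimized, so the results make no numerical prediction in small dimensions.

## A Proof of the Lower Bound

We choose positive constants $\eta,\tau,\rho,1/n_0,c_2,c_1,c_0$ in this order, each small enough given the earlier ones. Then we take $d$ large. In this appendix and the proofs of its lemmas, $O(\cdot)$ hides only numerical constants. The constants $c,C$ may depend on any of the chosen constants except $c_0$. Put
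$$P=e^{c_0\sqrt d},\qquad p=P^{-40},\qquad \gamma=\min\{1,P/\sqrt T\},\qquad R_0=d^{-5}\gamma T .$$
If $T<d^9$ or $\Lambda>P$, the theorem follows from Lemma D.1. So let $T\ge d^9$ and $\Lambda\le P$, and assume for a contradiction:

**(H)** $\mathrm{TS}(\pi,\beta)$ has regret at most $R_0$ on every oblivious instance with two arms per round.

By averaging and padding, (H) also covers random oblivious instances and shorter ones. By rescaling the parameter and the prior, we may allow arms of norm at most $10$ and true parameters of norm at most $1/10$.

Write $\theta=(h,y,a,z)$, where $h,y,a\in\mathbb R$, $z\in\mathbb R^k$ and $k=d-3$. The coordinate $h$ will act as an intercept, and $y$ is used only to calibrate it. Uncertainty about $z$ will bias $a$. We identify an arm with its linear form $u(\theta)$ and write $u^*=u(\theta^*)$.

To *measure* $u$ is to offer the arm set $\{u,-u\}$. The observations $(-u,r)$ and $(u,1-r)$ have the same loss. Hence a measurement updates the posterior by a fresh $\mathrm{Ber}(\mu(u^*))$ reward for $u$, whichever arm is played. A *design* is a sequence of measurements chosen in advance, possibly at random. Their order does not affect the final posterior.

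We repeatedly use the following fact. If $d\nu'/d\nu\propto e^G$ for probability measures $\nu,\nu'$, then for all sets $E,F$,
$$\nu(E)\,\nu'(F)\le \exp\Big(\sup_FG-\inf_EG\Big)\,\nu'(E)\,\nu(F).\tag{1}$$
Indeed, with $Z=\int e^Gd\nu$ we have $Z\nu'(E)\ge e^{\inf_EG}\nu(E)$ and $Z\nu'(F)\le e^{\sup_FG}\nu(F)$.

The next six lemmas assume (H). They are proved in Appendix C.

**Lemma A.1.** Fix a true parameter and a design of length at most $T/2$.

(a) If $u^*>0$, the posterior $\nu$ after the design satisfies $\mathbb P\big(\nu(u\ge0)<1/T\big)\le Cd^{-5}/u^*$.

(b) Fix three arms and an integer $1\le N\le T/4$. Append $J$ measurements of arms drawn independently and uniformly from the three, where $J$ is uniform on $\{N,\dots,2N-1\}$. If $u$ or $-u$ is one of the three and $u^*>0$, the resulting posterior satisfies $\mathbb E\,\nu(u\le0)\le CR_0/(Nu^*)$.

An *experiment* consists of a true parameter with $h^*=\eta$, $y^*=0$ and norm at most $1/20$, together with a design of length at most $T/4$ whose arms do not involve $y$. Let $I=[\eta/8,2\eta]$.

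**Lemma A.2 (Calibration).** We have $\beta T\ge cd^2$. There is a design $\mathcal C$ of length at most $T/4$, involving only $h,y$ and not depending on $\pi$, with the following property. When $\mathcal C$ is appended to any experiment, the posterior satisfies $\nu(h\notin I)\le(3T)^{-d}$ with probability at least $1-Cd^{-3}$.

From now on the posterior of an experiment includes $\mathcal C$. The data from $\mathcal C$ have the same law in all experiments, so experiments that we compare will share these data.

**Lemma A.3 (Temperature).** We have $P^{-2}\le\beta\le C\Lambda$.

Put $K=\lceil4/\eta\rceil$ and $n=\lceil n_0\sqrt d/\min\{1,\beta\}\rceil$, so that both $n$ and $\beta n$ are at least $n_0\sqrt d$. The *main design* has

- $n$ measurements of each of $h-a+z_i$ and $h-a-z_i$, for every $i\le k$;
- $2kn$ measurements of $h+a$;
- $Kkn$ measurements of $a$.

Its length is at most $Cd^{3/2}(1+1/\beta)\le T/4$, by Lemma A.2. Its loss is
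$$L(\theta)=n\sum_{i=1}^k\phi(h-a,z_i)+2kn\big[\psi(h-a)+\psi(h+a)\big]+Kkn\,\psi(a)-b^\top\theta,\tag{2}$$
where $b=\sum_s(r_s-\frac12)x_s$ and
$$\phi(v,z)=\psi(v+z)+\psi(v-z)-2\psi(v)=\log\frac{\cosh v+\cosh z}{\cosh v+1}.$$

A *main experiment* uses this design and has $|a^*|,\|z^*\|_\infty\le\eta/\sqrt k$. Let $w\in\{a,z_1,\dots,z_k\}$ be a coordinate, with unit vector $e_w$, and let $M\theta=\theta\pm he_w$. The corresponding *shear* of the experiment replaces $\theta^*$ by $M\theta^*$ and each arm $u$ by $u\circ M^{-1}$. This preserves the law of the rewards and turns $L$ into $L\circ M^{-1}$.

**Lemma A.4 (Optimism).** Consider a main experiment or a shear of one. Let $u$ be an arm not involving $y$, with $u^*\ge1/d$. Then $\nu(u\ge0)\ge p$ with probability at least $1-Cd^{-2}$.

**Lemma A.5 (Localization).** Let $B=\{h\in I,\ |a|\le1,\ \|z\|_\infty\le1\}$. In a main experiment, $\nu(B^c)\le e^{-c\sqrt d}$ with probability at least $1-C/d$.

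**Lemma A.6 (Spread).** For every $a^*\in[0,\eta/\sqrt k]$ there is $\alpha\in[\rho/\sqrt k,2\rho/\sqrt k]$, not depending on $\pi$, with the following property. Take $z^*=2\alpha\sigma$, where $\sigma$ is uniform on $\{\pm1\}^k$. In this main experiment, $\nu(\|z\|^2\le c_2\sqrt d)\le e^{-c\sqrt d}$ with probability at least $0.9$.

*Proof of Theorem 4.1.* Take $a^*=c_1/\sqrt d$ and $z^*$ as in Lemma A.6. Define
$$E=B\cap\{a\ge a^*/16,\ \|z\|^2\ge c_2\sqrt d\}.$$
Apply Lemma A.4 to the arm $a-a^*h/(2\eta)$, whose true value is $a^*/2$. Together with Lemmas A.5 and A.6, this gives $\nu(E)\ge p/2$ with probability at least $0.8$.

Let $\check\theta=(h,y,-a,z)$, and let $\check\pi$ be the image of $\pi$ under this reflection. The class of instances is invariant under reflection, so $\check\pi$ also satisfies (H). Hence the posterior $\check\nu$ obtained from $\check\pi$ and the same data has $\check\nu(E)\ge p/2$ with probability at least $0.8$.

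Let $b_a$ be the $a$-coordinate of $b$. Its mean is
$$kn\big[2\psi'(\eta+a^*)-\psi'(\eta-a^*+2\alpha)-\psi'(\eta-a^*-2\alpha)+K\psi'(a^*)\big]\le Kkna^*+O(n),$$
and its variance is $O(Kkn)$. By Chebyshev's inequality, $b_a\le2Kc_1n\sqrt d$ with probability at least $0.9$. Fix data for which all three events hold.

For $\theta\in B$ with $a\ge0$,
$$\phi(h-a,z_i)-\phi(h+a,z_i)=\int_{\cosh(h-a)}^{\cosh(h+a)}\frac{\cosh z_i-1}{(s+1)(s+\cosh z_i)}\,ds\ge\frac{\eta az_i^2}{100}.$$
Here the interval has length $2\sinh h\sinh a\ge\eta a/4$, the numerator is at least $z_i^2/2$, and the denominator is at most $12$. The two middle terms of (2) are even in $a$. So for $c_1\le\eta c_2/(800K)$, every $\theta\in E$ satisfies
$$L(\theta)-L(\check\theta)\ge a\Big(\frac{\eta n\|z\|^2}{100}-2b_a\Big)\ge\frac{\eta c_1c_2}{3200}\,n .$$

Let $\nu'$ be the reflection of $\check\nu$. Then $d\nu'/d\nu\propto e^G$ with $G(\theta)=\beta[L(\theta)-L(\check\theta)]$. We have $G\ge c\sqrt d$ on $E$ and $G\le-c\sqrt d$ on its reflection $\check E$. By (1),
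$$\tfrac14e^{-80c_0\sqrt d}=p^2/4\le\nu(E)\,\nu'(\check E)\le e^{-2c\sqrt d}.$$
Since $c$ does not depend on $c_0$, this is false for small $c_0$ and large $d$. Hence (H) fails. ∎

## B Proof of the Upper Bounds

Let $\lambda\ge1$ and $\beta=\lambda/(d\Lambda)$. Define
$$V_t=\lambda\mathbf I+\beta\sum_{s<t}x_sx_s^\top,\qquad \zeta_t=\beta\sum_{s<t}\big(r_s-\mu(x_s^\top\theta^*)\big)x_s .$$
Lemma D.3, with regularizer $\lambda/\beta$, gives
$$\mathbb P\big(\|\zeta_t\|^2_{V_t^{-1}}>\lambda\big)\le\frac1T,\qquad\sum_{t=1}^T\|x_t\|^2_{V_t^{-1}}\le\frac{2d^2\Lambda^2}{\lambda}.\tag{3}$$
Call round $t$ *good* if $\|\zeta_t\|^2_{V_t^{-1}}\le\lambda$. The other rounds contribute at most $1$ to $R(T)$. In the next three lemmas we condition on the history in a good round and drop the index $t$.

**Lemma B.1.** Suppose $\nabla U(\theta)=-\beta\sum_s\epsilon_sx_s$, where $|\epsilon_s|\le1/20$ and $\beta\sum_s\epsilon_s^2\le\lambda$. Then $\|\theta-\theta^*\|_V^2\le C\lambda$, and hence $\|\theta\|\le C$.

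**Lemma B.2.** Let $\lambda=5\sqrt d$, let $\theta\sim\pi_t$, and let $\bar\theta=\mathbb E\theta$. Then $\|\bar\theta-\theta^*\|_V^2\le C\sqrt d$ and $\mathbb E\|\theta-\bar\theta\|_V^2\le Cd$.

**Lemma B.3.** Let $\tilde\theta$ have a log-concave density with mean $\bar\theta$. Suppose $\mathrm{KL}(\tilde\theta+v\,\|\,\tilde\theta)\le\|v\|_V^2/(2s^2)$ for all $v$. If the arm $x$ maximizes $x^\top\tilde\theta$, then the expected regret of the round is at most
$$C\exp\big(C\|\bar\theta-\theta^*\|_V^2/s^2\big)\,\big(\mathbb E\|\tilde\theta-\theta^*\|_V^2\big)^{1/2}\big(\mathbb E\|x\|_{V^{-1}}^2\big)^{1/2}.$$

*Proof of Theorem 4.2.* The vector $\tilde\theta=(1+\omega)\theta-\omega\theta'$ is log-concave with mean $\bar\theta$. By Lemma B.2, $\mathbb E\|\tilde\theta-\theta^*\|_V^2\le C(1+\omega)^2d$. Since $\mathbb E\nabla U(\theta)=0$ and $\nabla^2U\preceq V$,
$$\mathrm{KL}(\theta+v\,\|\,\theta)=\mathbb E[U(\theta+v)-U(\theta)]\le\|v\|_V^2/2 .$$
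Shifting $\theta$ by $v/(1+\omega)$ shifts $\tilde\theta$ by $v$. By data processing, Lemma B.3 therefore applies with $s=1+\omega$. Summing over rounds with Cauchy–Schwarz and (3) gives
$$R(T)\le1+Ce^{C\sqrt d/(1+\omega)^2}(1+\omega)\sqrt d\,\sqrt{2Td^2\Lambda^2/\lambda}.$$
Substitute $\lambda=5\sqrt d$. ∎

*Proof of Proposition 4.3.* Lemma B.1 with $\epsilon_s=0$ gives $\|\hat\theta-\theta^*\|_V^2\le C$ and $\|\hat\theta\|\le C$. Hence $cV\preceq\nabla^2U(\hat\theta)\preceq V$. Lemma B.3 applies to the Laplace approximation with $s=1$ and $\mathbb E\|\tilde\theta-\theta^*\|_V^2\le Cd$. Sum as above with $\lambda=1$. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

(a) After the design, offer $\{0,u\}$ for $\lfloor T/2\rfloor$ rounds. Playing $0$ leaves the posterior unchanged. If $\nu(u\ge0)<1/T$, then with probability at least $1/2$ the learner never plays $u$, and it loses at least $u^*/10$ per round. Compare with $R_0\le d^{-5}T$.

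(b) Continue the random measurements for $2N$ rounds. In each round, $\{u,-u\}$ is offered with probability at least $1/3$. The learner then errs with probability at least half the current posterior mass of $\{u\le0\}$, at a cost of at least $u^*/5$. Sum over the last $N$ rounds and use (H). ∎

### C.2 Proof of Lemma A.2

Let $N=\lceil d^3R_0\rceil$, so that $d^3\le N\le2\gamma T/d^2$. For $g\in\{1,2,\frac12\}$ put $u_g=gh+(\frac34-g)y$. We continue the experiment as in Lemma A.1(b), in three scenarios.

- For $g=1$, keep $y^*=0$ and use the arms $u_1$ and $\tau(\tau h\pm y)$. Here $u_1^*=\eta$.
- For $g\in\{2,\frac12\}$, set $y^*=\eta$ and use the arms $u_g$ and $\tau(\tau h\pm(y-h))$. Here $u_g^*=3\eta/4$.

The experiment's own data do not depend on $y^*$, so the scenarios can share these data and $J$. Let $\nu_g$ be the three posteriors. Define the disjoint cones
$$A=\{|y|<\tau h\},\qquad A'=\{|y-h|<\tau h\}.$$
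By Lemma A.1(b) and Markov's inequality, each of $\nu_1(A)$, $\nu_2(A')$ and $\nu_{1/2}(A')$ is at least $0.9$, with probability $1-Cd^{-3}$.

By Chebyshev's inequality, with probability $1-C/N$ the number of measurements of $u_g$ is within $\tau J$ of $J/3$, and their sum of $r-\frac12$ is within $\tau J$ of $J\psi'(u_g^*)/3$. On $A\cup A'$, the appended loss in scenario $g$ is then
$$\tfrac J3\big[\psi(u_g)-\psi'(u_g^*)u_g+O(\tau h)\big].$$
For $g\ne1$, let $G_g$ be this loss minus the one in scenario $1$. On $A'$, all three forms $u_g$ equal $3h/4+O(\tau h)$, so
$$3G_g/(Jh)=\tfrac34\big[\psi'(\eta)-\psi'(3\eta/4)\big]+O(\tau)>0 .$$
On $A$ we have $u_g=gh+O(\tau h)$, so $3G_g/(Jh)=f_g(h)+O(\tau)$, where
$$f_g(h)=\psi'(\eta)-g\psi'(3\eta/4)+\int_1^g\psi'(sh)\,ds .$$
The function $f_2$ is increasing, with $f_2(\eta/4)=-\eta/32+O(\eta^3)$. The function $f_{1/2}$ is decreasing, with $f_{1/2}(7\eta/4)=-\eta/128+O(\eta^3)$. Hence a point of $A$ at which $G_2$ and $G_{1/2}$ are both positive has $h\in[\eta/4,7\eta/4]$.

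Now $d\nu_g/d\nu_1\propto e^{-\beta G_g}$. Apply (1) with $E=A\cap\{\beta G_g\le1\}$ and $F=A'$. It gives $0.9\,\nu_1(E)\le e/100$. So the points of $A$ with $\beta G_2>1$ and $\beta G_{1/2}>1$ have $\nu_1$-mass at least $1/2$. In particular,
$$\nu_1(\eta/4\le h\le7\eta/4)\ge1/2 .$$
At any such point $1<\beta G_2\le C\beta N$, and therefore $\beta T\ge cd^2/\gamma$. Since $T\le P^2/\gamma^2$, we have $\Lambda\le C\sqrt d/\gamma$. Thus also $\beta T\ge cd^{3/2}\Lambda$.

Let $\mathcal C$ consist of the appended measurements of scenario $1$, followed by $\lfloor T/8\rfloor$ measurements of $h$. With probability $1-C/T$, the average of $r-\frac12$ over the latter is $\eta/4+O(\eta^3)$. Their average loss is convex in $h$ and equals $[(h-\eta)^2-\eta^2]/8+O(\eta^4)$ on $[0,2\eta]$. Outside $I$ it therefore exceeds its maximum over $[\eta/4,7\eta/4]$ by at least $c$. The final posterior has $\nu(h\notin I)\le2e^{-c\beta T}\le(3T)^{-d}$. ∎

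### C.3 Proof of Lemma A.3

For the upper bound, measure $a$ once, with $z^*=0$ and $a^*=\pm\eta$. Let $\nu_r$ be the posterior if the reward is $r$, so that $d\nu_1/d\nu_0\propto e^{\beta a}$. Under either parameter, each reward has probability at least $1/4$, independently of the calibration data.

Apply Lemma A.1(a) to $a-h/2$ when $a^*=\eta$, and to $-a$ when $a^*=-\eta$. With Lemma A.2, this shows that some calibration data satisfy
$$\nu_0(a\ge\eta/16)\ge1/(2T),\qquad\nu_1(a\le0)\ge1/T .$$
By (1), $1/(2T^2)\le e^{-\beta\eta/16}$. Hence $\beta\le C\Lambda$.

For the lower bound, take $z^*=0$ and $a^*=\pm\eta/2$. After $\mathcal C$, use Lemma A.1(b) with $N=\lfloor T/8\rfloor$ and the arms $\gamma a$, $\gamma(h+a)$, $\gamma(h-a)$. Use the same sequence of arms under both parameters. Lemma A.2 also applies, since the order of measurements is irrelevant. With probability $1-Cd^{-3}$, the two posteriors satisfy
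$$\nu_\pm(0<\pm a<h\le2\eta)\ge0.9 .$$
Couple the rewards so that each pair differs with probability at most $\gamma\eta$. With probability at least $0.9$, at most $\gamma T$ pairs differ. Then $d\nu_+/d\nu_-\propto e^G$, with $|G|\le\beta\gamma^2T\le\beta P^2$ on the two sets above. These sets are disjoint, so (1) gives $81\le e^{2\beta P^2}$. ∎

### C.4 Proof of Lemma A.4

**An exponential moment.** Let $v$ be one of the $k+2$ arms $a$, $h+a$, $h-a+z_i$, or its image under the shear. Then $|v^*|\le2\eta$, and $v$ is measured at least $m=\lceil\sqrt d\rceil$ times.

Let $\nu_0$ be the posterior with $m$ of these measurements removed. Let $\nu_1\propto\mu(-v)^\beta\nu_0$ be the posterior when one is restored with reward $0$. That reward has probability at least $1/4$, independently of the other data. Apply Lemma A.1(a) to $3h\mp v$, together with Lemma A.2. With probability $1-Cd^{-3}$,
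$$\nu_0(v\le1)\ge1/(2T),\qquad\nu_1(v\ge-1)\ge1/(2T).$$
Since $\mu(-v)\ge1/4$ for $v\le1$, it follows that
$$\int_{v\ge-1}\mu(-v)^\beta d\nu_0\ge\frac1{2T}\int\mu(-v)^\beta d\nu_0\ge\frac{4^{-\beta}}{4T^2}.$$
For $v\ge-1$ we have $\mu(-v)\le e^{1-|v|}$. Lemma A.3 now gives $\int e^{-\beta|v|}d\nu_0\ge e^{-C\Lambda}$.

Except with probability $2(3/4)^m$, the removed rewards include both a $0$ and a $1$. Their likelihood then lies between $(e^{-|v|}/2)^m$ and $e^{-|v|}$. By Jensen's inequality,
$$\int e^{\beta|v|}d\nu\le2^{\beta m}\Big(\int e^{-\beta|v|}d\nu_0\Big)^{-m}\le e^{C\Lambda m}\le e^{P^2}.$$
As $\beta\ge P^{-2}$, Jensen's inequality also gives $\int e^{|v|/P^4}d\nu\le e$.

The arm $u$ is a linear combination of the $k+2$ arms $v$, with coefficients of total absolute value $O(\sqrt d)\le P$. By convexity and a union bound, with probability $1-Cd^{-2}$,
$$\int e^{|u|/P^5}d\nu\le e.\tag{4}$$

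**The trap.** Suppose that (4) holds and $\nu(u\ge0)<p$. Offer $\{0,\gamma u\}$ for $\lfloor T/2\rfloor$ further rounds. Draw the successive rewards of $\gamma u$ in advance, and let $S_j$ be the sum of $r-\frac12$ over the first $j$ of them.

Put $j_0=T/P^{18}$, so that $j_0\gamma^2\le P^{-16}$. By Kolmogorov's inequality, $\max_{j\le j_0}|S_j|\le\sqrt{j_0}+j_0\gamma$ with probability at least $3/4$. Condition on such rewards. After $j\le j_0$ plays of $\gamma u$, the posterior is proportional to
$$\exp\big(\beta\gamma S_ju-\beta j\psi(\gamma u)\big)\,\nu .$$
Since $\beta\le CP$, we have $\beta\gamma|S_j|\le P^{-6}$ and $0\le\beta j\psi(\gamma u)\le P^{-14}u^2$.

By (4), $\nu(|u|\le2P^5)\ge1/2$, so the normalizing constant is at least $1/4$. By Cauchy–Schwarz and (4), the unnormalized mass of $\{u\ge0\}$ is at most $2\sqrt p$. Thus, as long as $j\le j_0$, the learner plays $\gamma u$ with probability at most $8P^{-20}$ per round. By Markov's inequality, it makes more than $j_0$ such plays with probability at most $8P^{-2}$.

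So the expected regret, given (4) and $\nu(u\ge0)<p$, is at least $c\gamma Tu^*$. By (H), this event has probability at most $Cd^{-5}/u^*\le Cd^{-4}$. ∎

### C.5 Proof of Lemma A.5

Put $n_a=Kkn$ and $n_{z_i}=n$. By Hoeffding's inequality, except with probability $Cde^{-c\sqrt d}$, the following hold for all $\theta$ and $i$:
$$\big|\partial_{z_i}L/n-\mu(h-a+z_i)+\mu(h-a-z_i)\big|\le\eta,\qquad\big|\partial_aL/n_a-\psi'(a)\big|\le2\eta .$$
The second bound uses the fact that each of the $4kn\le\eta n_a$ measurements of arms other than $a$ contributes at most $1$ to $|\partial_aL|$.

Both $\psi'(1/2)$ and $\mu(5/2)-\mu(3/2)$ exceed $1/10$. So for each $w\in\{a,z_1,\dots,z_k\}$,
$$\partial_wL\le3\eta n_w\ \text{ if } w\le4\eta,\qquad\partial_wL\ge n_w/11\ \text{ if } w\ge1/2,$$
where for $w=z_i$ the second bound also requires $|h-a|\le2$.

Let $\nu'$ be the posterior of the shear $M\theta=\theta+he_w$, with the same rewards. Then $d\nu'/d\nu\propto e^G$, where
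$$G(\theta)=\beta\int_0^h\partial_wL(\theta-se_w)\,ds .$$
In the sheared experiment, the arm $2h-w$ has true value at least $\eta/2$. By Lemmas A.2 and A.4, the set $F=\{h\in I,\ w\le4\eta\}$ has $\nu'(F)\ge p/2$ with probability $1-Cd^{-2}$.

Let $E=\{h\in I,\ w\ge1\}$, intersected with $\{|a|\le1\}$ if $w=z_i$. We have $G\le6\eta^2\beta n_w$ on $F$ and $G\ge\eta\beta n_w/88$ on $E$. By (1),
$$\nu(E)\le(2/p)\,e^{-\eta\beta n/176}\le e^{-c\sqrt d}.$$
The opposite shear treats $w\le-1$ in the same way. These $2(k+1)$ sets, together with $\{h\notin I\}$, cover $B^c$. A union bound finishes the proof. ∎

### C.6 Proof of Lemma A.6

**A coupling.** Put $v=\eta-a^*$. Since $n_0\rho$ is large, we can choose $\alpha\in[\rho/\sqrt k,2\rho/\sqrt k]$ such that $\Delta=n\mu'(v)\alpha$ is an integer. Note that $n\alpha/5\le\Delta\le n\alpha/4$. For $j=\pm1,\pm2$, put
$$m_j=n[\mu(v+j\alpha)-\mu(v)]=j\Delta+O(\eta n\alpha^2),$$
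where we used $\mu''=O(\eta)$ on $[0,2\eta]$. Let $\Delta_j$ be an integer nearest to $m_j$. Then $|\Delta_j-m_j|\le\min\{1/2,|j\Delta-m_j|\}$, so
$$\Delta_j=j\Delta+O(\eta n\alpha^2),\qquad(\Delta_j-m_j)^2=O(n\alpha^2).$$

For $j=0,1,2$, let experiment $j$ be the main experiment with $z^*=j\alpha\sigma$, and let $\nu_j$ be its posterior. The data of experiment $0$ are independent of $\sigma$.

Consider the number of successes of the arm $h-a\pm\sigma_iz_i$. By Lemma D.5, its law in experiment $j\in\{1,2\}$ is within Hellinger distance $O(\alpha)$ of its law in experiment $0$ shifted by $\Delta_{\pm j}$. Squared Hellinger distance is subadditive over products, so the joint laws are within total variation distance $O(\sqrt k\alpha)=O(\rho)$.

We can therefore couple the experiments so that, with probability at least $0.99$, these counts differ by exactly these shifts and all other data agree. On this event $d\nu_j/d\nu_0\propto e^{\beta\ell_j}$, where
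$$\ell_j=(\Delta_j-\Delta_{-j})\,\sigma^\top z+k(\Delta_j+\Delta_{-j})(h-a).$$
The first coefficient is $2j\Delta(1+O(\alpha))$. On $B$, the second term is $O(\eta kn\alpha^2)$.

**The sample correlates with $\sigma$.** In experiment $1$, the arm $k^{-1/2}(\sigma^\top z-k\alpha h/(2\eta))$ has true value at least $\rho/2$. By Lemmas A.4 and A.5, with probability $1-C/d$,
$$\nu_1\big(B\cap\{\sigma^\top z\ge k\alpha/16\}\big)\ge p/2 .$$
The coefficient of $\sigma^\top z$ in $\ell_2-\ell_1$ is at least $n\alpha/3$. Hence (1) gives
$$\nu_2\big(B\cap\{\sigma^\top z\le k\alpha/32\}\big)\le\frac2p\exp\Big(-\beta kn\alpha^2\big(\tfrac1{96}-O(\eta)\big)\Big)\le e^{-c\sqrt d}.\tag{5}$$

**A short vector cannot correlate with $\sigma$.** Let
$$F_\sigma=B\cap\{\|z\|^2\le c_2\sqrt d,\ \sigma^\top z\ge k\alpha/32\}.$$
For each fixed $\theta$, Hoeffding's inequality gives
$$\mathbb P_\sigma(\theta\in F_\sigma)\le\epsilon:=\exp\big(-\rho^2\sqrt d/(4096c_2)\big).$$

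Suppose first that $\beta\ge1$, so that $n\le2n_0\sqrt d$. The likelihood ratio of experiment $2$ to experiment $0$ has second moment $(1+O(\alpha^2))^{2kn}\le e^{O(n)}$. The posterior is the same function of the data in both experiments. Cauchy–Schwarz over $\sigma$ and the data yields
$$\mathbb E\,\nu_2(F_\sigma)\le e^{O(n)}\big(\mathbb E\,\nu_0(F_\sigma)\big)^{1/2}\le e^{O(n_0\sqrt d)}\sqrt\epsilon .$$

Suppose next that $\beta<1$, so that $\beta n\le2n_0\sqrt d$. Apply Lemmas A.4 and A.5 in experiment $0$ to the arm $k^{-1/2}(\sigma^\top z+k\alpha h/(2\eta))$. With probability $1-C/d$, they give $\nu_0(B\cap\{\sigma^\top z\ge-k\alpha\})\ge p/2$. Hence
$$\int e^{\beta\ell_2}d\nu_0\ge e^{-O(n_0\sqrt d)}.$$
For each fixed $\theta$, Cauchy–Schwarz and the bound $\mathbb E_\sigma e^{s\sigma^\top z}\le e^{s^2\|z\|^2/2}$ give
$$\mathbb E_\sigma\big[\mathbf 1_{F_\sigma}(\theta)e^{\beta\ell_2(\theta)}\big]\le\sqrt\epsilon\,\exp\big(O(\beta^2n^2\alpha^2\sqrt d+\beta n)\big)\le e^{O(n_0^2\sqrt d)}\sqrt\epsilon .$$
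Since $\nu_0$ is independent of $\sigma$, the same bound holds for $\mathbb E\int_{F_\sigma}e^{\beta\ell_2}d\nu_0$.

In both cases, take $c_2$ small in terms of $\rho$ and $n_0$. Markov's inequality gives $\nu_2(F_\sigma)\le e^{-\sqrt d}$ with probability at least $0.98$. Combine this with (5) and with Lemma A.5 for $\nu_2$. ∎

### C.7 Proof of Lemma B.1

Put $v=\theta-\theta^*$, $y_s=x_s^\top v$ and $\chi(y)=\min\{y^2,|y|\}$. Define $Q$ by
$$\lambda Q=\beta\sum_s\chi(y_s)+\lambda\|v\|^2 .$$
Then $\|v\|\le\sqrt Q$. Since $y^2\le(1+|y|)\chi(y)$, we also have $\|v\|_V^2\le\lambda Q(1+\sqrt Q)$. The gradient is
$$\nabla U(\theta)=\beta\sum_s\big[\mu(x_s^\top\theta)-\mu(x_s^\top\theta^*)\big]x_s+\lambda v+\lambda\theta^*-\zeta .$$
As $\mu'\ge1/10$ on $[-2,2]$, the $s$-th bracket times $y_s$ is at least $\chi(y_s)/10$. Moreover $|\epsilon_sy_s|\le\chi(y_s)/20+5\epsilon_s^2$. Taking the inner product of the hypothesis with $v$ gives
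$$\lambda Q/20\le5\lambda+\lambda\|v\|+\sqrt\lambda\,\|v\|_V .$$
Thus $Q/20\le5+\sqrt Q+\sqrt{Q(1+\sqrt Q)}$, which forces $Q\le C$. ∎

### C.8 Proof of Lemma B.2

Define $Y_s=x_s^\top(\theta-\bar\theta)$ and
$$\epsilon_s=\mathbb E\mu(x_s^\top\theta)-\mu(x_s^\top\bar\theta),\qquad\kappa_s=\mathbb E\big[Y_s\big(\mu(x_s^\top\theta)-\mu(x_s^\top\bar\theta)\big)\big]\ge0 .$$
Integration by parts gives $\mathbb E\nabla U(\theta)=0$ and $\mathbb E(\theta-\bar\theta)^\top\nabla U(\theta)=d$. These identities read
$$\nabla U(\bar\theta)=-\beta\sum_s\epsilon_sx_s,\qquad\beta\sum_s\kappa_s+\lambda\mathbb E\|\theta-\bar\theta\|^2=d.\tag{6}$$

Since $|\mu''|\le\mu'$, Taylor's formula with integral remainder gives
$$|\mu(u+y)-\mu(u)-\mu'(u)y|\le y\,[\mu(u+y)-\mu(u)] .$$
Hence $|\epsilon_s|\le\kappa_s$. By Lemma D.2, $\mathbb EY_s^2\le1/\lambda$, so $\kappa_s\le1/(4\lambda)\le1/20$. It follows from (6) that $\beta\sum_s\epsilon_s^2\le d/(4\lambda)\le\lambda$. Lemma B.1 now gives the first claim, and also $\|\bar\theta\|\le C$.

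The bound on $\bar\theta$ implies $\kappa_s\ge c\,\mathbb E[Y_s^2/(1+|Y_s|)]$. By Cauchy–Schwarz and Lemma D.2,
$$(\mathbb EY_s^2)^2\le C\kappa_s\big(\mathbb EY_s^2+\mathbb E|Y_s|^3\big)\le C\kappa_s\,\mathbb EY_s^2 .$$
So $\mathbb EY_s^2\le C\kappa_s$, and the second claim follows from (6). ∎

### C.9 Proof of Lemma B.3

Let $x^*$ be an optimal arm, let $H=\{\theta:x^{*\top}(\theta-\theta^*)\ge0\}$, and let $q=\mathbb P(\tilde\theta\in H)$. Put $v=\theta^*-\bar\theta$. The vector $\tilde\theta+v$ has mean $\theta^*$, so it lies in $H$ with probability at least $1/e$ by Lemma D.2. Data processing gives
$$e^{-1}\log(1/q)-\log2\le\|v\|_V^2/(2s^2).$$
Therefore $1/q\le C\exp(C\|v\|_V^2/s^2)$.

We convert optimism into regret through the support function $\Phi(\theta)=\max_{x\in\mathcal X}x^\top\theta$, following the approach of Abeille & Lazaric (2017). On $H$ we have $\Phi\ge\Phi(\theta^*)$, so
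$$\Phi(\theta^*)-\Phi(\bar\theta)\le q^{-1}\,\mathbb E\big(\Phi(\tilde\theta)-\Phi(\bar\theta)\big)_+\le q^{-1}\,\mathbb E|x^\top(\tilde\theta-\bar\theta)| .$$
By convexity, $\Phi(\bar\theta)-\mathbb Ex^\top\theta^*\le\mathbb Ex^\top(\tilde\theta-\theta^*)$. Add the two bounds and apply Cauchy–Schwarz. The claim follows because $\mu'\le1$ and $\mathbb E\|\tilde\theta-\bar\theta\|_V^2\le\mathbb E\|\tilde\theta-\theta^*\|_V^2$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Standard two-point bound). Every algorithm has $R(T)\ge\sqrt T/20$ on one of the two instances with $\mathcal X_t=\{e_1,-e_1\}$ and $\theta^*=\pm e_1/\sqrt T$.

*Proof.* The two laws of the history have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. In each round the average error probability is at least $1/4$, and an error costs at least $1/(5\sqrt T)$. ∎

**Lemma D.2** (Lovász & Vempala, 2007; Brascamp & Lieb, 1976). Linear images and independent sums of log-concave vectors are log-concave. A centered log-concave real variable $Y$ satisfies $\mathbb P(Y\ge0)\ge1/e$ and $\mathbb E|Y|^3\le C(\mathbb EY^2)^{3/2}$. If $\theta$ has density proportional to $e^{-U}$ with $\nabla^2U\succeq\lambda\mathbf I$, then $\mathrm{Var}(x^\top\theta)\le\|x\|^2/\lambda$.

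**Lemma D.3** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). Let $x_s$ be predictable vectors in the unit ball, and let $\xi_s$ be conditionally centered and $\frac12$-subGaussian. Let $W_t=\lambda_0\mathbf I+\sum_{s<t}x_sx_s^\top$ with $\lambda_0\ge1$. Then $\sum_{t\le T}\|x_t\|^2_{W_t^{-1}}\le2d\log(1+T)$. With probability at least $1-1/T$, for all $t\le T$,
$$\Big\|\sum_{s<t}\xi_sx_s\Big\|^2_{W_t^{-1}}\le\frac d4\log(1+T)+\frac12\log T .$$

**Lemma D.4** (Vempala & Wibisono, 2019). Suppose $\lambda\mathbf I\preceq\nabla^2U\preceq M\mathbf I$ and $\nu\propto e^{-U}$. With step size $\delta\le\lambda/(4M^2)$, the law $q_j$ of the $j$-th Langevin iterate satisfies
$$\mathrm{KL}(q_j\|\nu)\le e^{-\lambda\delta j}\,\mathrm{KL}(q_0\|\nu)+8\delta dM^2/\lambda .$$

In Section 3 we use this with $M=\lambda+\beta T$ and $\mathrm{KL}(\pi\|\pi_t)\le2\beta T$, followed by Pinsker's inequality.

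**Lemma D.5.** Let $q,q'\in[1/3,2/3]$, let $n$ be large, and let $\Delta$ be an integer with $|\Delta|\le n/12$. The Hellinger distance between $\mathrm{Bin}(n,q)+\Delta$ and $\mathrm{Bin}(n,q')$ is
$$O\big(|\Delta|/n+|\Delta-n(q'-q)|/\sqrt n\big).$$

*Proof.* First compare $\mathrm{Bin}(n,s)+1$ with $\mathrm{Bin}(n,s+1/n)$, for $s\in[1/4,3/4]$. At an integer $j=ns+v$ with $|v|\le n/8$, the logarithm of the ratio of their masses is
$$\log\frac{j(1-s)}{(n-j+1)s}-j\log\Big(1+\frac1{ns}\Big)-(n-j)\log\Big(1-\frac1{n(1-s)}\Big).$$
The terms linear in $v/n$ cancel, leaving $O(1/n+v^2/n^2)$. The fourth moment of $v$ is $O(n^2)$, and both laws give exponentially small mass to $|v|>n/8$. So their Hellinger distance is $O(1/n)$.

By the triangle inequality, $\mathrm{Bin}(n,q)+\Delta$ is within distance $O(|\Delta|/n)$ of $\mathrm{Bin}(n,q+\Delta/n)$. By subadditivity over the $n$ trials, the latter is within distance $O(\sqrt n\,|q+\Delta/n-q'|)$ of $\mathrm{Bin}(n,q')$. ∎
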